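# Asynchronous Sampling Attains the Landau Rate of Causal Pulse-Modulated and Gated Bandlimited Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wide-sense cyclostationary (WSCS) process is sampled asynchronously when the sampling interval $T_s$ is incommensurate with its period. Abakasanga, Shlezinger and Dabora conjectured that the rate-distortion function (RDF) of such samples represents that of the analog source. We determine exactly when this happens, in two precise senses, for two classes of Gaussian sources with memory. The first is pulse-amplitude modulation with an arbitrary bounded symbol spectrum and a causal, summable pulse whose support is a finite or infinite interval. The second consists of periodically gated bandlimited WSCS processes, sampled at or above the Nyquist rate of the ungated process. Let $f_L$ be the Landau rate and $a$ the duty cycle. Under mild regularity conditions, for every asynchronous rate and every offset, the RDF of the samples in bits per second is asymptotic to $\frac12\min\{f_L,a/T_s\}\log(1/D)$ as the distortion $D$ vanishes. Moreover, an encoder that sees only the samples attains the analog RDF at all distortions if and only if $a/T_s\ge f_L$. No prefilter is used, and the shape of the spectrum is irrelevant. Both conclusions can fail for synchronous sampling and for noncausal pulses. The proof rests on a rank theorem for causal operators over an irrational rotation.

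## I. Introduction

The statistics of a communications signal repeat with the symbol or frame period $T$. A device that records or relays the signal samples it with its own interval $T_s$. If $T_s/T$ is rational, sampling is *synchronous*, and the RDF of a Gaussian source is obtained by reverse waterfilling over a finite spectral matrix [2]. If $T_s/T$ is irrational, sampling is *asynchronous*, and no such matrix exists.

Abakasanga, Shlezinger and Dabora [1] characterized the asynchronous RDF for memoryless samples at low distortion. Their computations show large fluctuations at ratios with small denominators and a nearly constant value elsewhere. They conjectured [1, Sec. V-B] that the asynchronous value represents the RDF of the analog source, independently of the sampling rate and offset. Tan, Dabora and Poor then treated sources with finite memory. In [3] the RDF is expressed through a limit superior of finite-block optimizations. In [4], where a bounded delay is allowed, it is a limit superior of synchronous RDFs, provided that the covariance is diagonally dominant and the distortion is small. These expressions do not determine whether the samples retain the analog source.

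The obstacle is aliasing. The number of degrees of freedom per second of a Gaussian source, its *Landau rate*, is the coefficient of $\frac12\log(1/D)$ in its RDF [5], [6]. For a stationary source it is the measure of the spectral support, and no lower sampling density allows stable recovery [7]. Uniform sampling at that rate generally folds occupied bands onto each other. The known remedies change the sampler: they use a filter bank matched to the spectrum [8], or nonuniform sampling times [9]–[11].

In this work we show that, for two broad classes of WSCS sources, an ordinary uniform sampler with an asynchronous clock is enough. The samples carry
$$\min\{\text{Landau rate},\ \text{number of nonzero samples per second}\}$$
degrees of freedom per second, which is the most that counting permits. The first class is pulse-amplitude modulation (PAM) with a causal pulse, under the conditions of Subsection III-A. The sampling rate may be far below the symbol rate, the pulse may last forever, and the symbols may occupy any measurable symmetric frequency set. The second class consists of gated bandlimited WSCS processes, and its sampled versions include the sequences studied in [1].

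Rational approximation, the approach of [1], [4], does not give this result. Eigenvalues that are positive at every approximating ratio may accumulate at zero in the limit. We therefore work at the irrational ratio itself, and prove that every causal operator is in general position with respect to every spectral projection.

Section II recalls the required rate-distortion background. Section III presents the source models and the rank theorem. Section IV states and discusses the main result, Section V gives examples, and Section VI concludes. Proofs appear in the appendices.

## II. Preliminaries and Background

### A. Notations

We write $\mathbb T=\mathbb R/\mathbb Z$ and $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$. The Lebesgue measure of a set $E$ is $|E|$, and the fractional part of $x$ is $\{x\}$. Logarithms are to base 2. For $c\in\ell^2(\mathbb Z)$ we set $\hat c(\xi)=\sum_n c_n\mathrm e(-n\xi)$. A *multiplier* is an operator that multiplies $\hat c$ by a bounded function, and $P_E$ is the multiplier $1_E$. The projection onto coordinates $0,\dots,N-1$ is $J_N$, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. All sources are real, Gaussian and zero-mean.

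### B. Rate-Distortion Functions

Let $S_c(t)$ be a WSCS source with period $T$, and let $S[i]=S_c(\phi+iT_s)$, where $\phi\in[0,T_s)$. A code of rate $R$ for the block $[0,t)$ has at most $2^{tR}$ codewords. A pair $(R,D)$ is *achievable* if, for every $\eta>0$ and all large $t$, some code of rate $R+\eta$ has average mean squared error (MSE) at most $D+\eta$.

**Definition 1.** The infimum of the achievable rates, in bits per second, is denoted by

- $R_s(D)$ when the samples in the block are observed and reproduced;
- $R_c(D)$ when the waveform is observed and reproduced;
- $R_{c|s}(D)$ when the samples in the block are observed and the waveform is reproduced.

Thus $T_sR_s(D)$ is the RDF studied in [1], and $R_{c|s}\ge R_c$. The *rate-distortion dimensions* of the samples and of the source are
$$d_s=\lim_{D\to0}\frac{2R_s(D)}{\log(1/D)},\qquad d_c=\lim_{D\to0}\frac{2R_c(D)}{\log(1/D)}.$$
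We write $\mathrm{mmse}_t$ for the minimal time-averaged MSE in estimating $S_c$ on $[0,t)$ from the samples in that block.

We use the following standard form of reverse waterfilling, proved in Appendix A.

**Lemma 1.** *Consider Gaussian vectors in $\mathbb R^n$, $n\to\infty$, with uniformly bounded covariance matrices whose empirical eigenvalue distributions converge to $\nu$. Their RDF per coordinate is given by*
$$R=\frac12\int\log^+\frac{\lambda}{\theta}\,d\nu(\lambda),\qquad D=\int\min\{\lambda,\theta\}\,d\nu(\lambda),\qquad\theta>0.\tag{1}$$
*In particular, $2R/\log(1/D)\to\nu((0,\infty))$ as $D\to0$.*

## III. Problem Formulation and Auxiliary Results

### A. Source Models

**Model A (causal PAM).** The source is
$$S_c(t)=\sum_{n\in\mathbb Z}b[n]\,g(t-nT).$$
The symbols $b[n]$ are stationary with a bounded spectral density $\rho$ on $\mathbb T$. We set $E=\{\rho>0\}$ and $f_L=|E|/T$. The pulse $g$ vanishes for $t<0$, is continuous almost everywhere (a.e.), is not a.e. zero, and satisfies
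$$\sum_{l\ge0}\ \sup_{lT\le t\le(l+1)T}|g(t)|<\infty .$$
We call the pulse *gapless* if, for some $0<\ell\le\infty$, it is nonzero a.e. on $(0,\ell)$ and vanishes for $t>\ell$. Its duty cycle is then $a=\min\{1,\ell/T\}$. Examples are rectangular pulses, B-splines, half-sine pulses, and impulse responses of stable, strictly proper rational filters.

**Model B (gated bandlimited source).** The source is $S_c(t)=\sigma(t)Z(t)$. The gate $\sigma$ is $T$-periodic and Riemann integrable. The set $\{\sigma\ne0\}$ has a boundary of measure zero and occupies a fraction $a>0$ of each period. The process $Z$ has covariance
$$r(t,s)=\sum_{m\in\mathbb Z}\mathrm e(mt/T)\int\rho_m(f)\,\mathrm e\big(f(t-s)\big)\,df .\tag{2}$$
The cyclic spectra $\rho_m$ are bounded, and vanish unless $|f|$ and $|f+m/T|$ are both less than $1/(2T_s)$. The matrix $\mathsf S(f)=\big(\rho_{u-v}(f+v/T)\big)_{u,v\in\mathbb Z}$ therefore has finitely many nonzero entries. We set
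$$f_L=\int_0^{1/T}\operatorname{rank}\mathsf S(f)\,df .$$
The sequence of [1] is obtained when $\sigma>0$ and $Z$ is stationary with a flat spectrum on the whole band.

### B. Definitions of Relevant Operator Quantities

Fix an irrational $\alpha$.

**Definition 2.** A *covariant operator* is a bounded measurable family $X(x)$, $x\in\mathbb T$, of operators on $\ell^2(\mathbb Z)$ with entries
$$X(x)_{n,m}=X_{n-m}(x+n\alpha).$$
The functions $X_l$ are its *diagonals*. It is *causal* if $X_l=0$ for all $l<0$. A *stack* is a finite column of covariant operators.

Up to null sets of $x$, covariant operators form the von Neumann algebra $\mathcal M_\alpha$ of the rotation, with the faithful normal trace $\tau(X)=\int_{\mathbb T}X_0(x)\,dx$ [14, Ch. V]. It is generated by $U=\operatorname{diag}(\mathrm e(x+n\alpha))$ and the shift $(Vc)_n=c_{n-1}$. It contains all multipliers and the projections $M_A=\operatorname{diag}(1_A(x+n\alpha))$.

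**Definition 3.** The *rank* $\operatorname{rk}X$ of a covariant operator or stack is the trace of the projection onto $(\ker X)^\perp$. For $\varepsilon>0$ we also set $I_\varepsilon(X)=\tau\log(1+X^*X/\varepsilon)$.

For example, $\operatorname{rk}P_E=|E|$ and $\operatorname{rk}M_A=|A|$. As for matrices,
$$\operatorname{rk}X=\operatorname{rk}X^*,\qquad \operatorname{rk}XY\le\min\{\operatorname{rk}X,\operatorname{rk}Y\},\qquad \operatorname{rk}(X+Y)\le\operatorname{rk}X+\operatorname{rk}Y .$$
Also, $\operatorname{rk}XY$ depends on $X$ only through its kernel, and on $Y$ only through its closed range. To apply these rules to a stack $G$, replace it by $(G^*G)^{1/2}$. They imply
$$|\operatorname{rk}XP_E-\operatorname{rk}XP_{E'}|\le|E\triangle E'|.\tag{3}$$
By dominated convergence,
$$\lim_{\varepsilon\to0}\frac{I_\varepsilon(X)}{\log(1/\varepsilon)}=\operatorname{rk}X,\tag{4}$$
and for $\varepsilon\le\frac12$ the ratio is at most $1+\log(1+\|X\|^2)$.

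To treat every sampling offset we use a smaller class. A covariant operator is *regular* if it is defined and uniformly bounded for all $x$, its diagonals are Riemann integrable, and
$$\lim_{L\to\infty}\ \sup_x\sum_{|m|>L}\big(|X(x)_{0,m}|^2+|X(x)_{m,0}|^2\big)=0 .$$
Multipliers are regular. The next lemma, proved in Appendix A, is a version of the standard existence theorem for the density of states [15].

**Lemma 2.** *Regular operators are closed under sums, products, adjoints, and continuous functions of self-adjoint elements. For regular $X,X^1,\dots,X^p$ and every $x$,*
$$\|J_NX(1-J_N)\|^2_{\rm HS}=o(N),\qquad \frac1N\operatorname{tr}\big(J_NX^1J_N\cdots J_NX^pJ_N\big)\to\tau(X^1\cdots X^p).$$

### C. A Rank Theorem for Causal Operators

**Theorem 1.** *Let $\alpha$ be irrational and let $G$ be a stack of causal covariant operators. For every measurable $E\subset\mathbb T$,*
$$\operatorname{rk}(GP_E)=\min\{\operatorname{rk}G,\ |E|\}.$$

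*Proof.* See Appendix B. ∎

The theorem requires no Diophantine condition on $\alpha$ and no smoothness or summability of the diagonals. For time-invariant $G$ it reduces to the classical fact that the frequency response of a nonzero causal filter is nonzero a.e.

## IV. Rate-Distortion Characterization for Asynchronously Sampled Sources

### A. Main Result

We first record what synchronous sampling gives.

**Proposition 1.** *In Model A, let $T_s/T=p/q>1$ in lowest terms, and suppose that $g((\phi+iT_s)\bmod T)\ne0$ for $0\le i<q$. Let $m_E(\xi)$ be the number of $u\in\{0,\dots,p-1\}$ with $\xi+u/p\in E$. Then*
$$d_s=\frac1T\int_0^{1/p}\min\{q,m_E(\xi)\}\,d\xi .\tag{5}$$
*If $E$ is a union of $k$ arcs, then $0\le\min\{f_L,1/T_s\}-d_s\le k/(pT)$. If $E$ is invariant under translation by $1/p$, then $d_s=(q/p)f_L$.*

The proof is in Appendix D. Each such sampler therefore loses degrees of freedom on some spectra of arbitrarily small measure. An asynchronous sampler has no exceptional spectra.

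**Theorem 2.** *Let $T_s/T$ be irrational and let the offset $\phi$ be arbitrary. For Model A with a gapless pulse, and for Model B, the following hold.*

1. *The function $R_s(D)$ does not depend on $\phi$, and*
$$d_c=f_L,\qquad d_s=\min\Big\{f_L,\ \frac a{T_s}\Big\}.\tag{6}$$
2. *The following are equivalent: (i) $a/T_s\ge f_L$; (ii) $\mathrm{mmse}_t\to0$ as $t\to\infty$; (iii) $R_{c|s}(D)=R_c(D)$ for every $D>0$.*

*For Model A with a pulse that need not be gapless, let $d_w$ be the value of $d_s$ for the same pulse and sampler with independent unit-variance symbols. Then $d_s=\min\{f_L,d_w\}$, and $d_w\ge f_L$ implies (ii) and (iii).*

*Proof.* The details are in Appendix C. In Model A the map from symbols to samples is a causal stack, so Theorem 1 gives the rank of the sampled covariance. In Model B the theorem applies after time and frequency are exchanged. Lemmas 1 and 2 convert these ranks into statements about coding and estimation. ∎

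With a guard band, the remainder in the high-resolution expansion is bounded.

**Corollary 1.** *Consider Model A with a gapless pulse that is continuous and nonzero on $(0,aT)$. Suppose that $E$ is closed, that $\rho$ is bounded away from zero on $E$, and that $0<f_L<\min\{1/T,a/T_s\}$. If $T_s/T$ is irrational, then*
$$R_s(D)=\tfrac12f_L\log(1/D)+O(1)\qquad(D\to0).$$

The proof is in Appendix D.

### B. Discussion and Relationship with Previous Results

*The conjecture of [1].* Theorem 2 confirms it in two senses, precisely when $a/T_s\ge f_L$. With distortion measured on the samples, $R_s$ and $R_c$ have the same leading term. With distortion measured on the waveform, the entire curves coincide. We do not claim that $R_s=R_c$, and the constant in Corollary 1 may depend on the pulse, the spectrum and the clock.

*Causality cannot be dropped.* Let $g$ be a Schwartz function whose Fourier transform is even, positive on $(-\frac1{2T},\frac1{2T})$, and zero elsewhere. The PAM source is then stationary. Take $T_s>T$, and let the spectrum consist of two narrow bands centered at $\pm1/(2T_s)$. They fold onto each other, so $d_s=f_L/2$ even for irrational $T_s/T$. Now set $g$ to zero before an arbitrarily remote time $-t_0$. After a delay this is a gapless causal pulse, and Theorem 2 gives $d_s=f_L$.

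*Universal sampling.* For $G=M_A$ with $A$ an interval, Theorem 1 follows from the theorem of Matei and Meyer on simple quasicrystals [10]. Bertolini, Florit-Simon, Liehr and Taylor [11] recently proved $L^1$ uniqueness for the same sampling sets and measurable spectra. The finite analogue is Chebotarev's theorem on Fourier matrices of prime order [12]. In those results each observation is one entry of the unknown sequence, as for a rectangular pulse of duration at most $T$. In Theorem 1 each observation may be a time-varying combination of the whole past.

*Tools.* We use the Wold decomposition and a Jensen inequality for traces, both familiar from the work of Arveson [16] and Brown [17]. Zeros are counted by Jensen's formula, as in [11], applied to a determinant of shifts similar to the folded Wronskian of [18]. The Jensen inequality alone gives Theorem 1 only for almost every translate of $E$. The step that reaches $E$ itself is the continuity of rank under translation, which follows from (3).

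## V. Numerical Examples

All values below are evaluated from (5) and (6), with $T=1$.

### A. Sampling Below the Symbol Rate

Let the pulse in Model A be positive on $[0,\infty)$. Let $E$ consist of two bands of width $1/20$ centered at $\pm1/4$, so that $f_L=1/10$.

| $T_s$ | $d_s$ |
|---|---|
| $2,4,6,8$ | $1/20$ |
| $3,5,7,9$ | $1/10$ |
| any irrational number below $10$ | $1/10$ |
| any irrational number above $10$ | $1/T_s$ |

One sample every two symbols loses half of the degrees of freedom. One sample every $3\pi\approx9.42$ symbols loses none, and attains the analog RDF at every distortion.

### B. The Effect of the Duty Cycle

Take the trapezoidal variance profile of [1, Sec. V] without its constant floor, and the rate $1/T_s=2+\pi/7$ used there. Let $Z$ be PAM with independent symbols and a raised-cosine spectrum, so that $f_L=1$. A plateau of length $0.45$ gives $a=0.47$ and $a/T_s\approx1.151$, so the samples determine the waveform. A plateau of length $0.2$ gives $a=0.22$ and $d_s\approx0.539$, and the estimation error stays bounded away from zero.

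## VI. Conclusions

For Gaussian PAM with a gapless causal pulse, and for gated bandlimited Gaussian sources sampled at or above the Nyquist rate of the ungated process, asynchronous sampling retains as many degrees of freedom as counting allows. The analog RDF is attainable at all distortions exactly when nonzero samples arrive at the Landau rate or faster. We have not determined the constant term of $R_s(D)$, nor treated sums of causal PAM streams with different pulses.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For each $n$, reverse waterfilling over the eigenvalues bounds the rate of every code from below [13, Thm. 10.3.3]. The integrands in (1) are continuous and the eigenvalues are bounded, so the converse follows as $n\to\infty$.

For achievability, pass to the eigenbasis and reproduce by zero the coordinates of variance at most $\theta$. Divide the other variances into finitely many bins of width $\eta$. Scale each coordinate up to the top variance of its bin, apply a code for independent, identically distributed Gaussian variables at distortion $\theta$, and scale back. Scaling back does not increase the distortion. Letting $n\to\infty$ and then $\eta\to0$ gives (1).

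As $\theta\to0$, dominated convergence shows that both $D/\theta$ and $2R/\log(1/\theta)$ tend to $\nu((0,\infty))$. This gives the last assertion, which is trivial if $\nu((0,\infty))=0$. ∎

*Proof of Lemma 2.* Let $X,Y$ be regular. By the Cauchy–Schwarz inequality, each diagonal of $XY$ is a uniformly convergent series of Riemann integrable functions. Row $0$ of $XY$ is approximated in $\ell^2$, uniformly in $x$, by a bounded combination of finitely many rows of $Y$. Hence its tails are uniformly small. Columns are treated in the same way, so $XY$ is regular. Regularity is also preserved by sums, adjoints and uniform norm limits. Polynomial approximation then covers continuous functions.

The first estimate follows from the tail condition, since all but $2L$ of the rows $0,\dots,N-1$ are at distance at least $L$ from the ends. Now remove the inner factors $J_N$ from the product, one at a time from the left. Each removal changes the trace by $o(\sqrt N)\,O(\sqrt N)$. What remains is the average of a Riemann integrable function along the points $x+n\alpha$. By Weyl's theorem it tends to $\tau(X^1\cdots X^p)$. ∎

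## Appendix B. Proof of Theorem 1

We first treat operators without memory. We then show that causal memory cannot reduce the rank on average over translates of $E$. Finally we remove the average.

### A. Operators without Memory

**Lemma B.1.** *For measurable $A,E\subset\mathbb T$, we have $\operatorname{rk}(M_AP_E)=\min\{|A|,|E|\}$.*

*Proof.* The upper bound is immediate. By (3) and monotonicity in $E$, it suffices to treat a finite union $E$ of disjoint closed intervals $E_j\subset(0,1)$ with $|E|<|A|$. We must show that, for a.e. $x$, no nonzero $c$ in the range of $P_E$ vanishes on
$$\Lambda=\{n:\ x+n\alpha\in A\}.$$
By the ergodic theorem we may assume that, for every finite list of integers $N_i$, the set $\bigcap_i(\Lambda-N_i)$ has density $|\bigcap_i(A-N_i\alpha)|$.

Suppose that such a $c$ exists, and define the entire functions
$$f_j(z)=\int_{E_j}\hat c(\xi)\,\mathrm e(\xi z)\,d\xi .$$
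Then $c_n=\sum_jf_j(n)$. Discard the intervals for which $f_j\equiv0$, and let $F=(f_1,\dots,f_k)$ collect the remaining functions.

Let $\mathcal B_\delta$ be the set of integers $N$ with $\operatorname{dist}(N\alpha,\mathbb Z)<\delta$. Let $\mathcal V_\delta$ be the span of the vectors $F(\cdot+N)$, $N\in\mathcal B_\delta$, over the field of meromorphic functions on $\mathbb C$. We claim that $\dim\mathcal V_\delta=k$ for every $\delta>0$.

These spaces shrink as $\delta$ decreases, so they equal a fixed space $\mathcal V$ for all $\delta\le\delta_0$, for some $\delta_0>0$. Translation by $N\in\mathcal B_{\delta_0/2}$ maps $\mathcal V_{\delta_0/2}$ into $\mathcal V_{\delta_0}$ and preserves dimension. It therefore maps $\mathcal V$ onto itself. The integers with this property form a group. For every $q\ge2$ this group contains an integer congruent to $1$ modulo $q$, because the points $(qm+1)\alpha$, $m\in\mathbb Z$, are dense in $\mathbb T$. So the group is $\mathbb Z$, and $F(\cdot+n)\in\mathcal V$ for all $n$.

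The sequences $(f_j(n))_n$ are nonzero and mutually orthogonal. Hence $\det(f_j(n_i))\ne0$ for some integers $n_1,\dots,n_k$. The corresponding vectors $F(\cdot+n_i)$ are independent, which proves the claim.

By continuity of translation in $L^1(\mathbb T)$, choose $\delta$ so small that
$$\beta:=\Big|\bigcap_{i=1}^k(A-N_i\alpha)\Big|>|E|$$
whenever $N_1,\dots,N_k\in\mathcal B_\delta$. By the claim, these integers can be chosen so that
$$H(z)=\det\big(f_j(z+N_i)\big)_{i,j=1}^k\not\equiv0 .$$
If $n\in\bigcap_i(\Lambda-N_i)$, the columns of this matrix sum to zero at $z=n$. Thus $H$ has at least $2\beta R-o(R)$ zeros in $|z|\le R$.

On the other hand, let $\xi_0$ be the sum of the midpoints of the $k$ intervals. Each term of the determinant contains every $f_j$ exactly once, so
$$|\mathrm e(-\xi_0z)H(z)|\le C\exp(\pi|E|\,|\operatorname{Im}z|).$$
Jensen's formula now gives $2\beta R-o(R)\le2|E|R+O(\log R)$, which contradicts $\beta>|E|$. ∎

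### B. Averaging over Frequency Shifts

For a causal $X$ and $|z|\le1$, let $X^{[z]}$ be the operator with diagonals $z^lX_l$. In particular, $X^{[0]}$ is the diagonal part of $X$.

**Lemma B.2.** *For causal $X$, measurable $E$ and $\varepsilon>0$,*
$$I_\varepsilon(X^{[0]}P_E)\le\int_{\mathbb T}I_\varepsilon(XP_{E-s})\,ds .\tag{7}$$

*Proof.* Let $D_s=\operatorname{diag}(\mathrm e(ns))$. Conjugation by $D_s$ is an automorphism of $\mathcal M_\alpha$ that preserves $\tau$. We have $X^{[\mathrm e(s)]}=D_sXD_s^{-1}$ and $D_s^{-1}P_ED_s=P_{E-s}$. Therefore
$$I_\varepsilon(X^{[\mathrm e(s)]}P_E)=I_\varepsilon(XP_{E-s}).\tag{8}$$
By causality, for $|z|<1$ the operator $X^{[z]}$ is a norm-convergent power series in $z$. It is also the Poisson integral of the operators $X^{[\mathrm e(s)]}$, so $\|X^{[z]}\|\le\|X\|$.

Put $Y=X^{[z]}P_E$ and $\Omega=\varepsilon+Y^*Y$. Then $\partial_z\tau\ln\Omega=\tau(\Omega^{-1}Y^*Y')$. Differentiating again, and using $1-Y\Omega^{-1}Y^*=\varepsilon(\varepsilon+YY^*)^{-1}$, we obtain
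$$\partial_{\bar z}\partial_z\,\tau\ln\Omega=\varepsilon\,\tau\big(\Omega^{-1}Y'^*(\varepsilon+YY^*)^{-1}Y'\big)\ge0 .$$
So $z\mapsto I_\varepsilon(X^{[z]}P_E)$ is subharmonic, and for $0<r<1$,
$$I_\varepsilon(X^{[0]}P_E)\le\int_{\mathbb T}I_\varepsilon(X^{[r\mathrm e(s)]}P_E)\,ds .$$
In the norm $\|Y\|_2=\tau(Y^*Y)^{1/2}$,
$$\big\|X^{[r\mathrm e(s)]}-X^{[\mathrm e(s)]}\big\|_2^2=\sum_{l\ge0}(1-r^l)^2\int_{\mathbb T}|X_l|^2\longrightarrow0\qquad(r\to1).$$
By polynomial approximation, $I_\varepsilon$ is uniformly continuous in this norm on sets that are bounded in operator norm. Letting $r\to1$ and using (8) proves (7). ∎

### C. Completion of the Proof

We first replace $G$ by a causal operator whose main diagonal carries its whole rank. For each $x$, let $\mathcal H=(\ker G(x))^\perp$, which is the closed span of the conjugated rows of $G(x)$. Let
$$\mathcal H_n=\mathcal H\cap\ell^2((-\infty,n]),$$
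and let $\Pi_n$ be the projection onto $\mathcal H_n$. It is measurable in $x$, being a strong limit of alternating products of two measurable projections.

The spaces $\mathcal H_n$ have trivial intersection. By causality, their union is dense in $\mathcal H$. The space $\mathcal H_{n-1}$ is the kernel of the $n$th coordinate functional on $\mathcal H_n$. Hence $\mathcal H_n\ominus\mathcal H_{n-1}$ is spanned by $\Pi_n\delta_n$, where $\delta_n$ is the $n$th unit vector.

Let $w_n$ be the normalization of $\Pi_n\delta_n$, with $w_n=0$ if that vector vanishes. The nonzero $w_n$ form an orthonormal basis of $\mathcal H$, and the $n$th entry of $w_n$ equals $\|\Pi_n\delta_n\|$. Define
$$(Wc)_n=\langle c,w_n\rangle,\qquad A=\{x:\ w_0\ne0\}.$$
Then $W$ is causal and covariant, $\ker W=\ker G$, and $WW^*=M_A$. Its main diagonal is nonzero exactly on $A$. Consequently,
$$\operatorname{rk}G=|A|,\qquad\ker W^{[0]}=\ker M_A .\tag{9}$$

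Let $\mu=\min\{|A|,|E|\}$. Apply (7) to $W$, divide by $\log(1/\varepsilon)$, and let $\varepsilon\to0$. By (4), (9) and Lemma B.1,
$$\mu=\operatorname{rk}(W^{[0]}P_E)\le\int_{\mathbb T}\operatorname{rk}(GP_{E-s})\,ds .$$
The integrand is at most $\mu$ for every $s$. By (3) it is continuous in $s$. It therefore equals $\mu$ for every $s$, and $s=0$ gives the theorem. ∎

## Appendix C. Proof of Theorem 2

Rescale time so that $T=1$, and write $h=T_s$.

### A. A Common Representation

We divide time into slots $[n\Delta,(n+1)\Delta)$ and represent the source as
$$S_c(t)=\sum_nv[n]\,\gamma_n(t).$$
Here $v$ is a Gaussian sequence with covariance operator $Q$. The samples, grouped by slot and padded with zeros, will be $Gv$ for a stack $G$. Let $\Gamma c=\sum_nc_n\gamma_n$, and set
$$\Sigma=\Gamma^*\Gamma,\qquad B=GQ^{1/2}.$$
We verify in both models that $Q$, $G$ and $\Sigma$ are regular, that $\Sigma$ is injective, and that
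$$\operatorname{rk}Q=\Delta f_L,\qquad \operatorname{rk}B=\Delta\min\{f_L,a/h\}.\tag{10}$$
In Model A, the gapless assumption is needed only for the second identity.

*Model A.* Take $\Delta=1$, $v=b$, $\gamma_n=g(\cdot-n)$, $\alpha=-1/h$ and $x=\phi/h$. Then $Q$ is the multiplier $\rho$, which has rank $|E|$. The operator $\Sigma$ is the multiplier $\sum_m|\hat g(\xi+m)|^2$. This function is bounded by the summability of $g$. It is positive a.e., because the Fourier transform of a nonzero causal function is nonzero a.e.

Let $y=\{x+n\alpha\}$. The samples in slot $n$ are taken at the times $n+h(y+r)$, for the integers $r\ge0$ with $h(y+r)<1$. So $G$ is the stack of the operators $G^{(r)}$, $0\le r<1/h$, with diagonals
$$G^{(r)}_l(y)=1_{\{h(y+r)<1\}}\ g\big(h(y+r)+l\big),\qquad y\in[0,1).$$
These operators are causal and regular. Theorem 1 gives
$$\operatorname{rk}B=\operatorname{rk}(GP_E)=\min\{\operatorname{rk}G,|E|\}.\tag{11}$$

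Suppose now that the pulse is gapless. Then $G_0^{(0)}(y)\ne0$ for a.e. $y<\min\{1,a/h\}$. Every such $y$ belongs to the set $A$ in (9), so $\operatorname{rk}G\ge\min\{1,a/h\}$. A row of $G^{(r)}$ vanishes unless $h(y+r)\le a$. Hence the ranks of the $G^{(r)}$ sum to at most $a/h$. Thus $\operatorname{rk}G=\min\{1,a/h\}$, and (10) follows.

*Model B.* Take $\Delta=h$, $\alpha=h$ and $x=\phi$. The functions
$$\psi_n(t)=h^{-1/2}\operatorname{sinc}\big((t-x-nh)/h\big)$$
form an orthonormal basis of the functions bandlimited to $[-\frac1{2h},\frac1{2h}]$. By the sampling theorem we may take $v[n]=\sqrt h\,Z(x+nh)$ and $\gamma_n=\sigma\psi_n$. Then $G=h^{-1/2}\operatorname{diag}(\sigma(x+nh))$, which is regular.

The operator $\Sigma$ is the matrix, in this basis, of multiplication by $\sigma^2$ compressed to the band. Its row $0$ is a continuous $\ell^2$-valued function of $x$, so $\Sigma$ is regular. It is injective because a nonzero bandlimited function cannot vanish on a set of positive measure.

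By (2),
$$Q=\sum_{|m|<1/h}U^mK_m,\tag{12}$$
where $K_m$ is the multiplier $\rho_m(\xi/h)$, $|\xi|\le\frac12$. So $Q$ is regular. It is the matrix of the integral operator with kernel $r$, which acts on the Fourier values $(\hat\psi(f+u))_{u\in\mathbb Z}$ of a function $\psi$ by the matrix $\mathsf S(f)$. Integrating the diagonal of the kernel of its $p$th power gives
$$\tau(Q^p)=h\int_0^1\operatorname{tr}\mathsf S(f)^p\,df,\qquad p\ge1 .$$
These moments determine the spectral distribution away from zero. Hence $\operatorname{rk}Q=hf_L$.

The assignment $U\mapsto V$, $V\mapsto U^{-1}$ preserves the relation $UV=\mathrm e(\alpha)VU$ and the traces of all monomials. It therefore extends to a trace-preserving automorphism $\Theta$ of $\mathcal M_\alpha$. This automorphism maps multipliers to diagonal operators. With $A=\{\sigma\ne0\}$, it maps $M_A$ to $P_{-A}$.

By (12), $\Theta(Q)$ has finitely many nonzero diagonals. So $V^L\Theta(Q)$ is causal for large $L$, and Theorem 1 gives
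$$\operatorname{rk}B=\operatorname{rk}(QM_A)=\operatorname{rk}\big(V^L\Theta(Q)P_{-A}\big)=\min\{hf_L,a\}.$$
This proves (10).

### B. The Rate-Distortion Dimensions

Let $N=\lfloor t/\Delta\rfloor$. Apart from padding zeros and a bounded number of entries, the samples in $[0,t)$ are $J_NGv$, where $J_N$ acts on each component of the stack. Their covariance is $J_NBB^*J_N$. By Lemma 2, for every offset and every $p\ge1$,
$$\frac1N\operatorname{tr}(J_NBB^*J_N)^p\to\tau\big((B^*B)^p\big).$$
The block contains $t/h+O(1)$ samples. Hence their eigenvalue distribution converges to a limit $\nu$ that does not depend on $\phi$, and $\nu((0,\infty))=(h/\Delta)\operatorname{rk}B$. By Lemma 1, $R_s$ does not depend on $\phi$, and
$$d_s=\operatorname{rk}B/\Delta .$$
With (10), this is the formula for $d_s$ in (6). For a general pulse in Model A, taking $\rho\equiv1$ shows that $d_w=\operatorname{rk}G$. Then (11) gives $d_s=\min\{f_L,d_w\}$.

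We turn to the waveform. In both models $|\gamma_n(u)|\le\gamma(u-n\Delta)$ for some $\gamma\in L^2(\mathbb R)$. Therefore
$$\|1_{[0,t)}\Gamma-\Gamma J_N\|_{\rm HS}^2\le C\int\gamma(u)^2\min\{N,1+|u|\}\,du=o(N).$$
Since $Q$ is bounded, it follows that
$$\mathbb E\,\|1_{[0,t)}S_c-\Gamma J_Nv\|_{L^2}^2=o(t).\tag{13}$$

We use the following observation twice. If $c(f)$ denotes the codeword nearest to $f$ in a given codebook, the triangle inequality gives
$$\|f-c(f')\|\le\|f-c(f)\|+2\|f-f'\|.\tag{14}$$
Also, the distance to a codebook is 1-Lipschitz. So a perturbation of mean energy $o(t)$, in either the target or the input of the encoder, does not affect the asymptotic distortion.

By (13), we may thus compute $R_c$ from $\Gamma J_Nv$. This Gaussian vector lies in an $N$-dimensional space. By Lemma 2, the trace of the $p$th power of its covariance is
$$\operatorname{tr}(J_NQJ_N\Sigma J_N)^p=N\tau\big((Q^{1/2}\Sigma Q^{1/2})^p\big)+o(N).\tag{15}$$
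Since $\Sigma$ is injective, $Q^{1/2}\Sigma Q^{1/2}$ has rank $\Delta f_L$. Lemma 1 shows that $R_c(D)<\infty$ for all $D>0$, and that $d_c=f_L$.

### C. Recovery of the Waveform

Assume (i), or, for a general pulse, assume $d_w\ge f_L$. Then $\operatorname{rk}B=\operatorname{rk}Q$. Since $\ker Q\subset\ker B$, these kernels agree for a.e. $x$. Define the regular operators
$$L_\varepsilon=Q^{1/2}(\varepsilon+B^*B)^{-1}B^*,\qquad Y_\varepsilon=\varepsilon(\varepsilon+B^*B)^{-1},$$
where $L_\varepsilon$ is a row of operators. The error $v-L_\varepsilon Gv$ has covariance $Q^{1/2}Y_\varepsilon^2Q^{1/2}$. By the first estimate in Lemma 2, omitting the samples outside the block changes the estimate of $J_Nv$ by $o(N)$ in mean square. Hence, for every offset,
$$\frac1N\,\mathbb E\,\|J_Nv-J_NL_\varepsilon J_NGv\|^2\to\tau(QY_\varepsilon^2).$$
As $\varepsilon\to0$, the operator $Y_\varepsilon^2$ decreases to the projection onto $\ker B=\ker Q$. So $\tau(QY_\varepsilon^2)\to0$. Applying the bounded operator $\Gamma$ and using (13) proves (ii).

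If (ii) holds, apply any analog codebook to the estimated waveform. By (14), this attains the same asymptotic distortion, which proves (iii).

Finally, suppose that $a/h<f_L$. By Weyl's theorem, at most $(a/h+o(1))t$ samples in the block have nonzero variance. The conditional mean of the waveform is linear in these samples. It therefore lies in a fixed subspace of at most that dimension.

By (15), there is $\eta>0$ such that, for large $t$, the covariance of $\Gamma J_Nv$ has at least $(a/h+\eta)t$ eigenvalues above $\eta$. The mean squared distance from $\Gamma J_Nv$ to that subspace is then at least $(\eta^2-o(1))t$. By (13), $\liminf_t\mathrm{mmse}_t\ge\eta^2$. So (ii) fails, and $R_{c|s}(D)=\infty>R_c(D)$ for $D<\eta^2$, so (iii) fails as well. ∎

## Appendix D. Proofs of Proposition 1 and Corollary 1

We keep $T=1$ and $h=T_s$.

*Proof of Proposition 1.* For $0\le i<q$, let $t_i=\phi+ip/q$ and $n_i=\lfloor t_i\rfloor$. The vectors $(S_c(t_i+np))_i$, $n\in\mathbb Z$, form a stationary sequence. Its spectral matrix at frequency $p\xi$ is
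$$\tfrac1p\,\mathsf G(\xi)\operatorname{diag}\big(\rho(\xi+u/p)\big)_{u=0}^{p-1}\,\mathsf G(\xi)^*,\qquad \mathsf G(\xi)_{i,u}=\sum_{l\ge0}g(\{t_i\}+l)\,\mathrm e\big((\xi+u/p)(n_i-l)\big).$$
Divide row $i$ by $\mathrm e(\xi n_i)$. The entries become absolutely convergent power series in $z=\mathrm e(-\xi)$, with values $g(\{t_i\})\,\mathrm e(un_i/p)$ at $z=0$.

We have $qn_i=\lfloor q\phi\rfloor+ip-r_i$, where the remainders $r_i$ run through $0,\dots,q-1$. Let $\bar q$ be the inverse of $q$ modulo $p$. Up to a row permutation and nonzero row and column factors, the matrix at $z=0$ is a Vandermonde matrix with the distinct nodes $\mathrm e(-u\bar q/p)$. Every $q\times q$ minor is therefore nonzero at $z=0$, and hence nonzero a.e. on $|z|=1$.

So the spectral matrix has rank $\min\{q,m_E(\xi)\}$ a.e. Reverse waterfilling [2, Thm. 1] gives (5). For $k$ arcs we have $m_E\ge p|E|-k$, and always $\int_0^{1/p}m_E=|E|$. This gives the stated bounds. For an invariant $E$ we have $m_E=p\,1_E$, which gives the last assertion. ∎

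*Proof of Corollary 1.* We use the theorem of Matei and Meyer [10], in the form recalled in [11, Sec. 1.4]. If $\alpha$ is irrational, $0<\beta\le1$, and $F\subset[0,1]$ is compact with $|F|<\beta$, then there is $\kappa>0$ such that
$$\sum_{n:\ \{n\alpha\}\in[1-\beta,1)}|c_n|^2\ge\kappa\|c\|^2$$
for all $c$ in the range of $P_F$. If $A$ is an arc longer than $\beta$, every set $\{n:x+n\alpha\in A\}$ contains an integer translate of this sampling set. Hence $P_FM_AP_F\ge\kappa P_F$.

Let $X=G^{(0)}$ be as in Appendix C. Since $E$ is closed, we can choose $\delta>0$ so that $F=E+[-\delta,\delta]$ has measure less than $\min\{1,a/h\}$. The main diagonal of $X$ is bounded away from zero on an arc longer than $|F|$. So there is $c_0>0$ with
$$I_\varepsilon(X^{[0]}P_F)\ge|F|\log(1+c_0/\varepsilon)\qquad\text{for all }\varepsilon>0.$$

Put $C_0=\|X\|^2\ge c_0$, and for measurable $F'$ define
$$\Phi(F')=|F'|\log(1+C_0/\varepsilon)-I_\varepsilon(XP_{F'})\ge0 .$$
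For positive $Y_1,Y_2$ we have $\tau\log(1+Y_1+Y_2)\le\tau\log(1+Y_1)+\tau\log(1+Y_2)$. This follows by integrating $\tau((1+Y_1+sY_2)^{-1}Y_2)\le\tau((1+sY_2)^{-1}Y_2)$ over $s\in[0,1]$. Since $I_\varepsilon(XP_{F'})=\tau\log(1+XP_{F'}X^*/\varepsilon)$, the function $\Phi$ is monotone under inclusion.

Now $E\subset F-s$ for $|s|\le\delta$. Lemma B.2 therefore gives
$$2\delta\,\Phi(E)\le\int_{\mathbb T}\Phi(F-s)\,ds\le|F|\log(C_0/c_0),$$
uniformly in $\varepsilon$. Thus $I_\varepsilon(XP_E)=|E|\log(1/\varepsilon)+O(1)$ as $\varepsilon\to0$.

We have $G^*G\ge X^*X$, and $Q$ dominates a positive multiple of $P_E$. Together with $\operatorname{rk}B\le|E|$, this gives $I_\theta(B)=|E|\log(1/\theta)+O(1)$. By (1), $R_s=\frac12I_\theta(B)+O(1)$, and $D/\theta$ tends to a positive constant. The corollary follows. ∎
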